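\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}

\title{Quantum Indifference-Zone Selection\\ for Discrete Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bechhofer's indifference-zone formulation of discrete simulation optimization, the best of $N$ solutions leads all others by at least $\epsilon$ and must be selected with probability $1-\delta$. Classically this takes $\Theta(N\log(1/\delta)/\epsilon^2)$ replications. We study the problem with the quantum simulation oracle of Hu, Hu and Zhou. We give an algorithm that uses $O((\sqrt N+L\log^2L)/\epsilon)$ queries, where $L=\log(e^2/\delta)$, and show that this is optimal up to the factor $\log^2L$ in the second term. Thus $O(\sqrt N/\epsilon)$ queries suffice for every $\delta\ge\exp(-\sqrt N/\log^2N)$, and the speedup in $N$ can be nearly cubic. We then show that the slippage configuration, on which Bechhofer's theory rests, is not least favorable for quantum algorithms. For large $N$ and small $\epsilon$, selecting correctly with probability $P$ in the hardest slippage configuration takes $(\arcsin\sqrt P+o(1))\sqrt N/\epsilon$ queries. Every algorithm that attains this bound has a probability of correct selection tending to zero on some other configuration satisfying the indifference-zone assumption.
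\end{abstract}

\section{Introduction}
Quantum computers accelerate both Monte Carlo estimation and unstructured search. \citet{hhz} combine the two for ranking and selection (R\&S). Given a quantum simulation oracle for $N$ solutions, their algorithm SOGAS returns an $\epsilon$-optimal solution with probability $1-\delta$, using $(\sqrt N/\epsilon)\operatorname{polylog}(N/(\epsilon\delta))$ queries. This is a probably approximately correct (PAC) guarantee.

The oldest guarantee in R\&S is a different one. In the \emph{indifference-zone} (IZ) formulation of \citet{bechhofer}, one assumes that the best solution leads by at least $\epsilon$ and bounds the probability of correct selection (PCS). Bechhofer's sample size is computed at the \emph{slippage configuration}, where every inferior solution trails by exactly $\epsilon$. For normal outputs and single-stage procedures, this configuration is least favorable: the rule that is optimal there is valid on all admissible configurations \citep{hall}. We ask what becomes of this theory with a quantum simulation oracle. How does the budget grow with the confidence level, and does the slippage configuration determine it?

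The noiseless case suggests that the first answer may be unusual. Search with one marked item is solved without error in $O(\sqrt N)$ queries \citep{bhmt}. With an unknown number of marked items, error $\delta\ge2^{-N}$ requires $\Omega(\sqrt{N\log(1/\delta)})$ queries \citep{bcwz}. PAC selection contains the second problem, whereas the IZ assumption supplies a form of uniqueness. Three difficulties stand in the way of an answer.
\begin{itemize}
\item \textbf{Unknown optimal value.} The best solution is alone only in a window of width about $\epsilon$, whose position is unknown. Locating that window with a PAC algorithm would already incur the factor $\sqrt{\log(1/\delta)}$.
\item \textbf{Simulation noise.} Error-free search needs an error-free marking step. Reducing the error of each step separately multiplies the cost by $\log(1/\delta)$.
\item \textbf{Constant factors.} Whether a configuration is least favorable is a question about leading constants, which order-of-magnitude bounds cannot settle.
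\end{itemize}

\subsection{Main Contributions}
Write $L=\log(e^2/\delta)$.
\begin{itemize}
\item We develop Simultaneous Window Search (SWS). It runs one exact Grover search in every window, and all the searches share their queries. SWS meets the IZ guarantee with $O((\sqrt N+L\log^2L)/\epsilon)$ queries (Theorem~\ref{thm:upper}).
\item Every quantum algorithm needs $\Omega((\sqrt N+L)/\epsilon)$ queries, and every classical algorithm needs $\Omega(NL/\epsilon^2)$ replications (Proposition~\ref{prop:lower}). For fixed $\epsilon$ and $L=\sqrt N/\log^2N$, the quantum and classical costs are of order $\sqrt N$ and $N^{3/2}/\log^2N$.
\item We prove that an algorithm that is asymptotically optimal at the slippage configuration has vanishing worst-case PCS (Theorem~\ref{thm:lfc}). Hence the quantum analogue of Bechhofer's constant is bounded uniformly in the confidence level, but it exceeds its slippage value at every level (Corollary~\ref{cor:const}).
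\end{itemize}

\subsection{Related Literature}
\citet{eckman} discuss the relation between the IZ and PAC guarantees. Classically, both cost $\Theta(NL/\epsilon^2)$ replications in the worst case \citep{evendar,mannor}.

Quantum best-arm identification with superposed queries was analyzed by \citet{wang}, up to polylogarithmic factors. \citet{bae} removes the logarithms at constant confidence and obtains $O((\sqrt N L+L^2)/\epsilon)$ queries for PAC selection. \citet{huhu} study the expected optimality gap under a fixed budget. We know of no earlier bound for IZ selection in which the coefficient of $\sqrt N/\epsilon$ stays bounded as $\delta\to0$. By \citet{bcwz}, no PAC algorithm can have this property.

Our upper bound draws on several earlier ideas. \citet{dhhm} find $m$ items of different types in $O(\sqrt{mN})$ queries with bounded error. We need the same scaling for $m$ exact searches, however many items the other searches mark. \citet{hmw} remove the cost of error reduction in search at constant confidence. \citet{sherstov} makes polynomials robust to noise at an additive $O(L)$ cost in degree. The asynchronous execution in Lemma~\ref{lem:trunc} comes from subroutine composition and transducers \citep{jeffery,bjy}; see also \citet{bj} and \citet{an}.

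The slippage constant is essentially that of continuous-time search \citep{fg,zalka}. The proof of Theorem~\ref{thm:lfc} starts from the case of equality in their bounds. It also purifies a random instance, as in \citet{zhandry}.

Section~\ref{sec:prelim} lists the tools we cite. Section~\ref{sec:form} states the problem and the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lfc} treats the slippage configuration, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
The letter $C$ denotes absolute constants that may change between occurrences. An operator is \emph{fixed} if it does not depend on the instance. A \emph{contraction} has norm at most one. A matrix $B$ is a \emph{block} of a unitary $U$ if $B=J_2^*UJ_1$ for fixed isometries $J_1,J_2$. Every contraction is a block of some unitary.

\subsection{Grover's Algorithm as a Rotation}
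Suppose an algorithm raises a flag with amplitude $\sin\varphi$. For odd $r$, amplitude amplification turns this amplitude into $\sin(r\varphi)$ with $r$ calls to the algorithm or its inverse. Amplitude estimation finds the mean of a $[0,1]$-valued output to within $\varepsilon'\le1$, with probability at least $2/3$, in $O(1/\varepsilon')$ calls \citep{bhmt}.

We use search in continuous time. Let $\ket\bot$ be an ``empty'' state orthogonal to a vector $\ket g$, and let $H_g=\ket g\bra\bot+\ket\bot\bra g$. Then
\begin{equation}\label{eq:rabi}
e^{-i\pi H_g/2}\ket\bot=\cos\bigl(\tfrac\pi2\|g\|\bigr)\ket\bot-i\sin\bigl(\tfrac\pi2\|g\|\bigr)\frac{\ket g}{\|g\|},
\end{equation}
where the second term is absent if $g=0$. If $\ket g$ is a single basis vector, it is found with certainty.

\subsection{Two Known Subroutines}
\begin{lemma}[Hamiltonian simulation; \citealt{lc,gslw}]\label{lem:hs}
Let $H$ be Hermitian and let $H/\alpha$ be a block of $U$. For $t>0$ and $0<\eta<1/2$, there is a circuit of fixed unitaries and $O(\alpha t+\log(1/\eta))$ controlled uses of $U^{\pm1}$ that has a block within $\eta$ of $e^{-itH}$.
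\end{lemma}

\begin{lemma}[A special case of Theorem 2.2 in \citealt{bae}]\label{lem:bae}
Let $f$ map a set of size $N$ to $[0,1]$. Suppose a unitary controlled by $x$ outputs an estimate within $\varepsilon'$ of $f(x)$ with probability at least $2/3$. For $p\in(0,1]$, let $a_p$ be the largest $a$ such that $f(x)\ge a$ for at least $pN$ elements. Then $O(p^{-1/2})$ calls to the unitary and its inverse produce, with probability at least $3/4$, a number in $[a_p-\varepsilon',\,\max f+\varepsilon']$.
\end{lemma}

\section{Quantum Indifference-Zone Selection}\label{sec:form}
\subsection{The Problem and the Oracle}
Let $\X$ be a set of $N\ge2$ solutions. Solution $x$ has random performance $Y(x,\xi)\in[0,1]$, where $\xi\sim P_x$, and mean $y(x)$. As in \citet{hhz}, the quantum simulation oracle is a unitary $\Q$, controlled by $x$, such that
\[
\Q\ket x\ket0\ket0=\ket x\sum_\xi\sqrt{P_x(\xi)}\,\ket\xi\ket{Y(x,\xi)}.
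\]
A query applies $\Q$, $\Q^{-1}$ or the identity according to a control register. Other operations are free. An algorithm must work for every unitary of this form. Throughout, $0<\epsilon\le1/8$ and $0<\delta<1$.

\begin{definition}[IZ guarantee]
An instance is \emph{$\epsilon$-separated} if some $x^\star$ satisfies $y(x^\star)\ge y(x)+\epsilon$ for all $x\ne x^\star$. Let $T^\star(N,\epsilon,\delta)$ be the smallest worst-case number of queries of an algorithm that returns $x^\star$ with probability at least $1-\delta$ on every $\epsilon$-separated instance.
\end{definition}

\subsection{Simultaneous Window Search}
We work with the angles $\theta_x=\arcsin(y(x)/2)\in[0,\pi/6]$. Put
\[
\Theta=\sum_x\theta_x\ket x\bra x,\qquad \theta^\star=\theta_{x^\star},\qquad n=\lceil16\pi/\epsilon\rceil,\qquad h=2\pi/n.
\]
On an $\epsilon$-separated instance, $\theta^\star-\theta_x\ge\epsilon/2\ge4h$ for every $x\neq x^\star$.

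The algorithm first finds a level above which the solutions thin out quickly. A number $b$ is a \emph{baseline} if
\begin{equation}\label{eq:base}
0\le b\le\theta^\star
\qquad\text{and}\qquad
\#\{x:\theta_x>b+2^jh\}\le4^{-j}N\quad\text{for all integers }j\ge0.
\end{equation}
Let $J$ be the least integer with $4^J>N$ or $2^Jh\ge\pi/6$. Then $2^J\le2\sqrt N$, and a baseline satisfies $\theta^\star\le b+2^Jh$. A baseline can be far below $\theta^\star$, which is why it is cheap to find.

The windows are cut out by a smooth function. Let $w(t)=c_1t/\log^2(e^2+t)$ for $t\ge0$. The function $w$ is increasing and $w(t)/t$ is decreasing, so $w$ is subadditive. For a small constant $c_1>0$ there is a function $\chi:\mathbb R\to[0,1]$ whose Fourier transform $\hat\chi$ decays almost exponentially:
\begin{equation}\label{eq:chi}
\chi=1\text{ on }[-1,1],\qquad \chi=0\text{ off }(-\tfrac54,\tfrac54),\qquad
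|\hat\chi(t)|+|\hat\chi'(t)|\le Ce^{-2w(|t|)}.
\end{equation}
The construction is classical \citep{ingham} and is recalled in Appendix~\ref{app:prim}. Define
\[
\tau_v=b+vh,\qquad \V=\{v\in\{0,\dots,2^J\}:\tau_v\le\pi/6\},\qquad
\ket{g_v}=\sum_x\chi\Bigl(\frac{\theta_x-\tau_v}h\Bigr)\ket x.
\]
Each window $v\in\V$ has its own register, with basis $\{\ket\bot\}\cup\{\ket x:x\in\X\}$. Set
\begin{equation}\label{eq:H}
H=\sum_{v\in\V}\bigl(\ket{g_v}\bra\bot+\ket\bot\bra{g_v}\bigr)_v,
\qquad
\ket\Psi=e^{-i\pi H/2}\ket\bot^{\otimes\V},
\end{equation}
where the subscript names the register on which a term acts.

\begin{algorithm}[ht]
\caption{Simultaneous Window Search (SWS)}\label{alg:sws}
\begin{algorithmic}[1]
\Require Quantum simulation oracle $\Q$, IZ parameter $\epsilon$, risk level $\delta$
\For{$j=1,\dots,J$}
\State Run Lemma~\ref{lem:bae} $O(\log(2J/\delta))$ times with $f(x)=\theta_x$, $p=4^{-j}$ and $\varepsilon'=2^{j-1}h$
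\State $b_j\gets(\text{median of the outputs})-2^{j-1}h$
\EndFor
\State $b\gets\max\{0,b_1,\dots,b_J\}$ \Comment{Baseline}
\State Prepare an approximation of the state $\ket\Psi$ in \eqref{eq:H} \Comment{Lemmas~\ref{lem:hs}, \ref{lem:ham} and \ref{lem:trunc}}
\State Measure all window registers
\State \Return the solution in the highest nonempty register, or any solution if all are empty
\end{algorithmic}
\end{algorithm}

The following informal count motivates the design. Most solutions are about $vh$ or more below window $v$, so that window alone can be searched with about $\sqrt N/(vh)$ queries. Searching the windows one after another adds these costs and produces a harmonic sum. In \eqref{eq:H}, a single pass over the solutions serves all windows, and $m$ comparable searches cost only $\sqrt m$ times as much as one. The sum then converges.

\section{Correctness and Query Complexity Analysis}\label{sec:analysis}
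Lemma~\ref{lem:base} covers the first stage. Its cost depends on $N$ only logarithmically, because rarer quantiles are estimated more coarsely.

\begin{lemma}[Baseline]\label{lem:base}
Lines 1--5 of Algorithm~\ref{alg:sws} use $O(\epsilon^{-1}J\log(2J/\delta))$ queries and produce a baseline with probability at least $1-\delta/2$.
\end{lemma}

Lemma~\ref{lem:ideal} shows that the ideal second stage never errs. It is the only place where the algorithm needs the IZ assumption.

\begin{lemma}[The ideal state]\label{lem:ideal}
If the instance is $\epsilon$-separated and $b$ is a baseline, then measuring $\ket\Psi$ gives $x^\star$ in the highest nonempty register with probability one.
\end{lemma}

It remains to prepare $\ket\Psi$. An accurate implementation of $\chi$ is long, but it can be arranged so that its long branches have very small amplitude. The next definition measures this.

\begin{definition}[Price]\label{def:price}
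A \emph{formal circuit} is a finite product of fixed contractions and query steps $I\oplus(I\otimes\Q^{\pm1})$. Replacing each $\Q^{\pm1}$ by $z\Q^{\pm1}$ gives a polynomial $A(z)=\sum_tA_tz^t$.

Fix $\lambda\in(0,1]$. The circuit has \emph{price} $c$ if $\|A(z)\|\le e^{\lambda c}$ whenever $|z|=e^\lambda$. A unitary $U$ is \emph{$(c,\eta)$-realized} if each of $U$ and $U^{-1}$ is within $\eta$ of the value $A(1)$ of a formal circuit of price $c$. A matrix is \emph{$(c,\eta)$-encoded} if it is a block of such a unitary.
\end{definition}

Fixed contractions are $(0,0)$-encoded, and $\Q$ is $(1,0)$-realized. Both parameters add under products. For direct sums one takes the maximum of each parameter. The same is therefore true for linear combinations whose coefficients have absolute sum at most one. Adjoints and tensor products with an identity leave the parameters unchanged. In particular, $\sin\Theta$ is $(2,0)$-encoded: apply $\Q$, multiply by half the value in the output register, and apply $\Q^{-1}$.

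Lemma~\ref{lem:prim} gives the three operations that SWS needs. The parameter $K$ controls their accuracy and does not appear in their price.

\begin{lemma}[Amplification, filtering and binning]\label{lem:prim}
There is an absolute constant $\kappa\in(0,1/8]$ with the following property. Let $K,M\ge1$, let $B$ be $(c,\eta)$-encoded, and suppose that $6\lambda Mc\le w(K)/K$. Then each of the following is $(CMc,\,C(M\eta+e^{-w(K)}))$-encoded:
\begin{enumerate}
\item[(a)] $\kappa MB$, if $\|B\|\le1/(2M)$;
\item[(b)] $\kappa\chi(M(\Theta-\tau))$, if $B=\sin\Theta$ and $|\tau|+5/(4M)<\pi/2$;
\item[(c)] $\kappa\sum_{v\in\V}\ket v\otimes\chi((\Theta-\tau_v)/h)$, if $B=\sin\Theta$ and $M=1/h$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:ham} is the central step. It says that all the windows together cost no more, up to a constant factor, than a single search.

\begin{lemma}[Shared queries]\label{lem:ham}
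There are absolute constants $c_2,c_3>0$ such that, if $b$ is a baseline, $K\ge1$ and $\lambda\le c_2hw(K)/K$, then $H/(c_3\sqrt N)$ is $(C/h,\,C\sqrt Ne^{-w(K)})$-encoded.
\end{lemma}

Lemma~\ref{lem:trunc} converts price into an actual number of queries. The cost of accuracy is paid once, for the whole circuit.

\begin{lemma}[From price to queries]\label{lem:trunc}
Let $\psi$ be a unit vector. Suppose a formal circuit of price $c$, with a one-dimensional input, satisfies $\|A(1)-\psi\|\le\eta\le1/10$. Then an algorithm with $O(c+\lambda^{-1}\log(1/\eta))$ queries prepares a state whose flagged component is within $O(\eta)$ of $\psi$.
\end{lemma}

These lemmas give the guarantee for SWS.

\begin{theorem}[Correctness and query complexity of SWS]\label{thm:upper}
On every $\epsilon$-separated instance, Algorithm~\ref{alg:sws} returns $x^\star$ with probability at least $1-\delta$. Its worst-case query complexity is
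\[
O\!\left(\frac{\sqrt N+L\log^2L}{\epsilon}\right),\qquad L=\log\frac{e^2}\delta.
\]
In particular, $T^\star(N,\epsilon,\delta)=O(\sqrt N/\epsilon)$ whenever $\delta\ge\exp(-\sqrt N/\log^2N)$.
\end{theorem}

The following lower bounds are obtained by standard methods. They show that Theorem~\ref{thm:upper} is nearly tight, and that it needs both the quantum oracle and the IZ assumption.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\delta\le1/20$.
\begin{enumerate}
\item[(a)] $T^\star(N,\epsilon,\delta)=\Omega((\sqrt N+L)/\epsilon)$.
\item[(b)] A classical algorithm with the IZ guarantee needs $\Omega(NL/\epsilon^2)$ replications in expectation on some instance.
\item[(c)] If $\delta\ge2^{-N}$, a quantum $(\epsilon,\delta)$-PAC algorithm needs $\Omega(\sqrt{NL})$ queries.
\end{enumerate}
\end{proposition}

\section{The Least Favorable Configuration}\label{sec:lfc}
A \emph{slippage instance at level $\mu$} has one mean equal to $\mu+\epsilon$ and all other means equal to $\mu$. In this section $P\in(0,1]$ is fixed. Limits are taken along arbitrary sequences with $N\to\infty$ and $\epsilon\to0$.

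Proposition~\ref{prop:slip} gives the budget that a calculation at the slippage configuration would prescribe. It also shows that level $1/2$ is asymptotically the hardest.

\begin{proposition}[The slippage constant]\label{prop:slip}
For each known $\mu$, some algorithm has PCS at least $P$ on all slippage instances at level $\mu$ and uses at most $(\arcsin\sqrt P+o(1))\sqrt N/\epsilon$ queries, uniformly in $\mu$. For $\mu=1/2$, every such algorithm uses at least $(\arcsin\sqrt P-o(1))\sqrt N/\epsilon$ queries.
\end{proposition}

The classical single-stage rule that is optimal at the slippage configuration does at least as well on every other admissible configuration. Theorem~\ref{thm:lfc} shows that no quantum algorithm behaves this way.

\begin{theorem}[Slippage-optimal algorithms fail]\label{thm:lfc}
Consider algorithms that use at most $(\arcsin\sqrt P+o(1))\sqrt N/\epsilon$ queries and have PCS at least $P-o(1)$ on all slippage instances at level $1/2$. Their worst-case PCS over $\epsilon$-separated instances tends to zero. This holds already for Bernoulli instances with means in $\{\frac12,\frac12+\epsilon,\frac12+2\epsilon\}$.
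\end{theorem}

The proof has two parts. First, optimality forces the algorithm to act as a pure Grover rotation. If $m$ solutions have mean $\frac12+\epsilon$, the amplitude with which it queries the other solutions then oscillates at frequency $\sqrt m$. Second, to find a better solution, the algorithm must keep in step with this oscillation. For a suitably random $m$, that takes all of its queries and leaves none for the better solution.

Let $\underline\beta(P)$ and $\overline\beta(P)$ be the lower and upper limits of $\epsilon\,T^\star(N,\epsilon,1-P)/\sqrt N$. They play the role of Bechhofer's constant.

\begin{corollary}\label{cor:const}
There is an absolute constant $C$ such that, for every $P\in(0,1)$,
\[
\arcsin\sqrt P<\underline\beta(P)\le\overline\beta(P)\le C.
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}
Under the indifference-zone assumption, $O(\sqrt N/\epsilon)$ quantum queries give an error probability as small as $\exp(-\sqrt N/\log^2N)$. Neither classical algorithms nor quantum PAC algorithms obtain confidence this cheaply. The slippage configuration predicts the order of the budget, but it understates the constant at every confidence level.

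We have not determined the value of that constant, and the factor $\log^2L$ in Theorem~\ref{thm:upper} may not be optimal. All our bounds count queries. We make no claim about gate counts or performance at small problem sizes.

\appendix
\section{Proof of Lemma~\ref{lem:base}}
The map $y\mapsto\arcsin(y/2)$ is $1$-Lipschitz on $[0,1]$, and $2^jh<\pi/3$ for $j\le J$. So amplitude estimation provides the estimator for round $j$ with $O(1/(2^jh))$ queries. Lemma~\ref{lem:bae} calls it $O(2^j)$ times, and each run therefore costs $O(1/h)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $a_{4^{-j}}-2^jh\le b_j\le\theta^\star$ for all $1\le j\le J$. Then $0\le b\le\theta^\star$. Fewer than $4^{-j}N$ angles exceed $a_{4^{-j}}$, so \eqref{eq:base} holds for $1\le j\le J$. It is trivial for $j=0$. By the definition of $J$, no angle exceeds $b+2^Jh$, so it also holds for $j>J$. \qed

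\section{Proof of Lemma~\ref{lem:ideal}}
The terms of $H$ act on different registers, so $\ket\Psi$ is a tensor product of states of the form \eqref{eq:rabi}. Let $v^\star=\lfloor(\theta^\star-b)/h\rfloor$. Then $v^\star\in\V$ and $0\le\theta^\star-\tau_{v^\star}<h$. For $x\ne x^\star$ and $v\ge v^\star$ we have $\theta_x-\tau_v<-3h$. Hence $\ket{g_{v^\star}}=\ket{x^\star}$, and $\ket{g_v}$ is a multiple of $\ket{x^\star}$ for $v>v^\star$. Register $v^\star$ contains $x^\star$ with certainty, and each higher register contains $x^\star$ or $\bot$. \qed

\section{Proof of Lemma~\ref{lem:prim}}\label{app:prim}
\textbf{Step 1: the cutoff.} Let $a_r=a/(r\log^2(r+1))$ for $r\ge1$, with $a$ chosen so that $\sum_{r\ge1}a_r=1/8$. Put $a_0=9/8$. Let $\chi$ be the convolution of the indicator of $[-a_0,a_0]$ with the uniform distributions on $[-a_r,a_r]$, $r\ge1$. It has the required plateau and support, and
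\[
\hat\chi(t)=2a_0\prod_{r\ge0}\frac{\sin(a_rt)}{a_rt}.
\]
For small $c_1$, at least $2w(|t|)-1$ indices satisfy $a_r|t|\ge e$, and each contributes a factor of modulus at most $1/e$. Differentiation replaces factor $r$ by a function bounded by $a_r$, and the $a_r$ are summable. This proves \eqref{eq:chi}.

\medskip\noindent\textbf{Step 2: smooth functions of a unitary.} For $g(\theta)=\sum_kg_ke^{ik\theta}$, put
\[
\|g\|_M=\sum_k|g_k|e^{w(|k|/M)},\qquad g[U]=\sum_kg_kU^k.
\]
This norm is submultiplicative, because $w$ is increasing and subadditive. Let $g$ be real with $\|g\|_M\le1/2$, and let $F=\sqrt{1-g^2}+ig$. Then $|F|=1$, and the binomial series gives $\|F\|_M\le2$. We claim that if $U$ is $(c,\eta)$-realized, then the unitary $F[U]$ is realized with the parameters stated in the lemma.

Write $F(\theta)/2=\E[\sigma e^{ik\theta}]$ for a random pair $(k,\sigma)$ with $|\sigma|=1$. Frequency $k$ receives mass $|F_k|/2$, and the remaining mass is split equally between $(0,1)$ and $(0,-1)$. Then $\E e^{w(|k|/M)}\le2$. Let $\ket p$ be the vector of square roots of these masses, and let $R=2\ket p\bra p-I$.

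For operators $X,X'$ that are block diagonal in $(k,\sigma)$, consider the oblivious amplitude amplification circuit of \citet{bccks}:
\begin{equation}\label{eq:oaa}
\begin{aligned}
\Gamma&=-\bra pXRX'RX\ket p\\
&=-4\,\E X\,\E X'\,\E X+2\,\E[XX']\,\E X+2\,\E X\,\E[X'X]-\E[XX'X].
\end{aligned}
\end{equation}
If the blocks of $X$ and $X'$ are $\sigma U^k$ and $\bar\sigma U^{-k}$, then $\E X=F[U]/2$ and $\Gamma=F[U]$.

Now implement these powers with the formal circuits for $U^{\pm1}$, and set the blocks with $|k|>MK$ to zero. All the zero blocks can be merged into one, so this is a finite formal circuit $\Gamma(z)$. Each term of \eqref{eq:oaa} is the expectation of a product of three blocks, each with the law of $(k,\sigma)$. The absolute values of the coefficients sum to $9$. Therefore
\[
\|\Gamma(1)-F[U]\|\le27\bigl(\eta\,\E|k|+\mathbb P(|k|>MK)\bigr)\le C(M\eta+e^{-w(K)}).
\]

For $|z|=e^\lambda$, each block is $e^{\lambda c|k|}$ times a contraction. If these scalars are removed, the first expression in \eqref{eq:oaa} has norm at most one. The second expression and convexity bound the change, so
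\[
\|\Gamma(z)\|\le1+9\,\E\bigl[(e^{3\lambda c|k|}-1)\mathbf 1\{|k|\le MK\}\bigr].
\]
For $t=|k|/M\le K$, the hypothesis gives $3\lambda cMt\le w(t)/2$. Hence
\[
e^{3\lambda cMt}-1\le3\lambda cM\,te^{w(t)/2}\le C\lambda cMe^{w(t)},
\]
and $\|\Gamma(z)\|\le e^{C\lambda cM}$. The inverse of $F[U]$ is obtained by replacing $g$ with $-g$. This proves the claim.

It follows that $g[U]=(F[U]-F[U]^{-1})/(2i)$ is encoded with the same parameters. Taking real and imaginary parts, the same holds for $g[U]/(4C_0)$ whenever $g$ is complex and $\|g\|_M\le C_0$.

\medskip\noindent\textbf{Step 3: smooth functions of a block.} Let $B=J_2^*VJ_1$ be Hermitian, with $V$ a $(c,\eta)$-realized unitary. Following \citet{lc}, put
\[
W=\begin{pmatrix}0&V\\V^*&0\end{pmatrix},\qquad J_0=\frac1{\sqrt2}\begin{pmatrix}J_2\\J_1\end{pmatrix},\qquad U=i(2J_0J_0^*-I)W.
\]
Then $W^2=I$ and $J_0^*WJ_0=B$. The Chebyshev recurrence gives $J_0^*U^kJ_0=i^k\cos(k\arccos B)$ for every integer $k$. Thus
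\begin{equation}\label{eq:mirror}
J_0^*g[U]J_0=\tfrac12\bigl(g(\arcsin B)+g(\pi-\arcsin B)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 4: the three operations.} All functions below are extended with period $2\pi$. By Steps 2 and 3, it suffices to find functions with $\|g\|_M\le C$ and then to choose $\kappa$ small.

For (b), take $g(\theta)=\chi(M(\theta-\tau))$. Then $|g_k|=|\hat\chi(k/M)|/(2\pi M)$, so $\|g\|_M\le C$ by \eqref{eq:chi}. The second term of \eqref{eq:mirror} vanishes because $g$ is supported in $(-\pi/2,\pi/2)$.

For (a), take $g(\theta)=M\sin\theta\,\chi(M\theta)$. Then
\[
|g_k|=\frac1{4\pi}\Bigl|\hat\chi\Bigl(\frac{k-1}M\Bigr)-\hat\chi\Bigl(\frac{k+1}M\Bigr)\Bigr|\le\frac CMe^{-2w(|k|/M)}.
\]
Apply \eqref{eq:mirror} to the Hermitian matrix $\tilde B=\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$. Since $\|\arcsin\tilde B\|\le1/M$, the result is $M\tilde B/2$.

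For (c), define for $r=0,\dots,n-1$
\[
g^{(r)}(\theta)=\sum_{v=0}^{n-1}e^{2\pi ivr/n}\chi\bigl((\theta-\tau_v)/h\bigr).
\]
Its $k$th coefficient has modulus $|\hat\chi(kh)|$ if $k\equiv r\pmod n$, and is zero otherwise. The relevant values of $kh$ are $2\pi$ apart, so $\|g^{(r)}\|_{1/h}\le C$. Prepare $r$ in uniform superposition, apply \eqref{eq:mirror} with $g^{(r)}$, and apply the inverse Fourier transform to $r$. Then project onto $v\in\V$. The second term of \eqref{eq:mirror} drops out, because $\pi-\theta_x-\tau_v\in[2\pi/3,\pi]$ for $v\in\V$. What remains is a constant multiple of the operator in (c). \qed

\section{Proof of Lemma~\ref{lem:ham}}
Split $\V$ into $\V_1=\V\cap[0,4)$ and $\V_j=\V\cap[2^j,2^{j+1})$ for $2\le j\le J$, and discard empty sets. Let $\ket u=N^{-1/2}\sum_x\ket x$. Every use of Lemma~\ref{lem:prim} below has $Mc\le C/h$, so its hypothesis holds if $c_2$ is small.

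\medskip\noindent\textbf{Step 1: a coarse filter.} For $j\ge2$, let $\ell=2^jh$ and $\chi_j(\theta)=\chi((\theta-b-\frac32\ell)/\ell)$. This function equals one on $[b+\ell/2,\,b+5\ell/2]$, which contains the support of every window in $\V_j$. It vanishes outside $(b+\ell/4,\,b+11\ell/4)$. Since $\V_j$ is nonempty, $b+\ell\le\pi/6$, and so $b+11\ell/4<\pi/2$.

By Lemma~\ref{lem:prim}(b), the vector $\kappa\chi_j(\Theta)\ket u$ is $(C/\ell,\,Ce^{-w(K)})$-encoded. By \eqref{eq:base}, at most $4^{2-j}N$ angles exceed $b+\ell/4$. The norm of this vector is therefore at most $4\kappa2^{-j}\le2^{-j}/2$.

\medskip\noindent\textbf{Step 2: amplification and binning.} By Lemma~\ref{lem:prim}(a) with $M=2^j\le2\sqrt N$, the vector $\kappa^22^j\chi_j(\Theta)\ket u$ is $(C/h,\,C\sqrt Ne^{-w(K)})$-encoded. For $j=1$ the same holds trivially with $\chi_1=1$. Apply the operator of Lemma~\ref{lem:prim}(c) and project onto $v\in\V_j$. Since $\chi_j=1$ on those windows, we obtain
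\[
\ket{G_j}=\frac{\kappa^32^j}{\sqrt N}\sum_{v\in\V_j}\ket v\ket{g_v},
\]
encoded with parameters of the same order.

\medskip\noindent\textbf{Step 3: routing to the registers.} Define the fixed operator
\[
S_j=\sum_{v\in\V_j}\sum_x(\ket x\bra\bot)_v\otimes\bra v\bra x.
\]
For each $v$, the inner sum is a partial isometry, and the initial spaces for different $v$ are orthogonal. By the Cauchy--Schwarz inequality, $\|S_j\|\le|\V_j|^{1/2}\le2^{(j+1)/2}$. With $D_j=\sum_{v\in\V_j}(\ket{g_v}\bra\bot)_v$, we have thus encoded
\[
2^{-(j+1)/2}S_j\,(I\otimes\ket{G_j})=D_j/\alpha_j,\qquad \alpha_j=\kappa^{-3}2^{-(j-1)/2}\sqrt N.
\]
Finally, $H=\sum_j(D_j+D_j^*)$ and $2\sum_j\alpha_j\le7\kappa^{-3}\sqrt N$. The rule for linear combinations proves the lemma with $c_3=7\kappa^{-3}$. \qed

\section{Proof of Lemma~\ref{lem:trunc}}
For each query step, take a private copy of the subspace on which the oracle acts. Let $\mathcal L$ be the direct sum of these copies. Let $O$ act on each copy as the corresponding $I\otimes\Q^{\pm1}$. Applying $O$ costs one query.

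Replace every query step by the swap of its subspace with the private copy. The circuit becomes a fixed contraction
\[
S=\begin{pmatrix}S_{00}&S_{01}\\S_{10}&S_{11}\end{pmatrix}:\ (\text{input})\oplus\mathcal L\longrightarrow(\text{output})\oplus\mathcal L.
\]
Expanding $A(z)$ according to the steps at which the oracle acts gives
\[
A_0=S_{00},\qquad A_t=S_{01}O(S_{11}O)^{t-1}S_{10}\quad(t\ge1).
\]

Let $T=\lceil c+\lambda^{-1}\log(1/\eta)\rceil$. Take the direct sum of $\mathcal L$ and $4T$ input slots. Start with amplitude $(4T)^{-1/2}$ in each slot and zero in $\mathcal L$. For $r=0,\dots,4T-1$, apply $S$ to slot $r$ and $\mathcal L$, and then apply $O$. Slot $r$ ends with the vector $(4T)^{-1/2}\sum_{t\le r}A_t$. Projecting the slot index onto the uniform superposition over $3T\le r<4T$ leaves $\tilde\psi/2$, where
\[
\tilde\psi=\frac1T\sum_{r=3T}^{4T-1}\sum_{t\le r}A_t.
\]
Dilate each contraction to a unitary. This gives an algorithm with $4T$ queries whose flagged component is $\tilde\psi/2$.

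Cauchy's formula, with $\zeta=e^{-\lambda-i\phi}$, gives
\[
A(1)-\tilde\psi=\frac1{2\pi}\int_0^{2\pi}A(1/\zeta)\,\frac{\zeta^{3T+1}(1-\zeta^T)}{T(1-\zeta)^2}\,d\phi.
\]
The average of $|1-\zeta|^{-2}$ is $(1-e^{-2\lambda})^{-1}$. Hence
\[
\|A(1)-\tilde\psi\|\le\frac{e^{\lambda(c-3T)}}{T\sinh\lambda}\le\eta,
\]
and $\|\tilde\psi-\psi\|\le2\eta$. Amplitude amplification with three calls turns the flagged component into $(3-\|\tilde\psi\|^2)\tilde\psi/2$, which is within $O(\eta)$ of $\psi$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Let $\eta$ be a small constant multiple of $\delta$. Put
\[
\Lambda=L+\log N,\qquad K=C'\Lambda\log^2\Lambda,\qquad \lambda=c_2hw(K)/K,
\]
so that $1/\lambda=O(\epsilon^{-1}\log^2\Lambda)$.

Suppose that $b$ is a baseline. Insert the encoding of Lemma~\ref{lem:ham} into Lemma~\ref{lem:hs}, with $t=\pi/2$ and accuracy $\eta/2$. It is used $D=O(\sqrt N+L)$ times. Applied to $\ket\bot^{\otimes\V}$, this gives a formal circuit of price $O(D/\epsilon)$ with
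\[
\|A(1)-\ket\Psi\|\le\eta/2+CD\sqrt Ne^{-w(K)}\le\eta,
\]
provided that $C'$ is large. By Lemmas~\ref{lem:trunc} and~\ref{lem:ideal}, the second stage returns $x^\star$ with probability $1-O(\eta)\ge1-\delta/2$. Lemma~\ref{lem:base} accounts for the remaining $\delta/2$.

The number of queries is set in advance, whether or not $b$ is a baseline. It is
\[
O\bigl(\epsilon^{-1}\bigl(\sqrt N+L\log^2\Lambda+J(L+\log J)\bigr)\bigr),\qquad J=O(\log N).
\]
If $L\le N^{1/4}$, the last two terms are $O(\sqrt N)$. Otherwise $\log N<4\log L$, and they are $O(L\log^2L)$. \qed

\section{A Continuous-Time Description of Algorithms}\label{app:ct}
The remaining proofs use Bernoulli instances. The oracle rotates the noise qubit by the angle $\pi/4+\Delta_x$ and copies it to the output register, so that $y(x)=(1+\sin2\Delta_x)/2$. Define $\Delta$ and $\rho$ by
\[
\Delta=\tfrac12\arcsin2\epsilon,\qquad\rho\Delta=\tfrac12\arcsin4\epsilon.
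\]
Then $2\le\rho\le3$. The values $\Delta_x=0,\Delta,\rho\Delta$ give the means $\frac12,\frac12+\epsilon,\frac12+2\epsilon$.

Consider an algorithm with $T$ queries, and defer all its measurements. Up to fixed unitaries, a query is $\exp(\sum_x\Delta_xK_x)$, where $K_x$ is an anti-Hermitian contraction supported on solution $x$. Absorb the fixed unitaries into a change of frame, and let each query last for time $\Delta/\sqrt N$. The state then satisfies, exactly,
\begin{equation}\label{eq:ode}
\dot\psi(s)=\sqrt N\sum_x\frac{\Delta_x}\Delta K_x(s)\psi(s),\qquad\psi(0)=\psi_0,\qquad0\le s\le S:=\frac{T\Delta}{\sqrt N}.
\end{equation}
The $K_x(s)$ are fixed, piecewise constant, anti-Hermitian contractions. They satisfy $K_x=\Pi_xK_x\Pi_x$ for mutually orthogonal projectors $\Pi_x(s)$. Put $K_x(s)=0$ for $s>S$. The output comes from a projective measurement $\{M_x\}$.

For random vectors, write $\langle\phi,\phi'\rangle=\operatorname{Re}\E[\phi^*\phi']$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. The ordinary norm is written $|\phi|$. Let $u_x$ solve \eqref{eq:ode} when $\Delta_x=\Delta$ and all other angles are zero, and put $f_x=\sqrt NK_x\psi_0$.

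Let $x$ be uniform. Then $\|f_x\|\le1$ by orthogonality, and $\langle f_x,\psi_0\rangle=0$. The overlap $c(s)=\langle\psi_0,u_x\rangle$ satisfies
\[
\dot c=-\langle f_x,u_x\rangle=-\langle f_x,u_x-c\psi_0\rangle,\qquad\text{so}\qquad|\dot c|\le\sqrt{1-c^2}.
\]
Suppose the PCS on these slippage instances is at least $P'$. Splitting $u_x(S)$ with the projector $M_x$, and using $\|M_x\psi_0\|=N^{-1/2}$, we obtain
\begin{equation}\label{eq:zalka}
c(s)\ge\cos s\quad(0\le s\le\pi),\qquad c(S)\le N^{-1/2}+\sqrt{1-P'}.
\end{equation}

\section{Proof of Proposition~\ref{prop:lower}}
(a) Since $N^{-1/2}+\sqrt\delta<0.94$, inequality \eqref{eq:zalka} gives $S\ge\arccos0.94$. Hence $T=\Omega(\sqrt N/\epsilon)$.

For the other term we use the polynomial argument of \citet{mdw}; see also \citet{liu}. Give one solution mean $1/2$, and give all but one of the others mean zero. The remaining solution has noise $\xi\in\{0,1,2\}$, output $\mathbf 1\{\xi=0\}$, and amplitudes
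\[
\tfrac{\sqrt2}3\bigl(1+\cos(\varphi+2\pi\xi/3)\bigr)\ge0.
\]
These arise by rotating a fixed unit vector through the angle $\varphi$ about the axis $(1,1,1)$. So the entries of the oracle can be taken to be trigonometric polynomials of degree one in $\varphi$. The probability $p(\varphi)$ of selecting this solution is then a trigonometric polynomial of degree at most $2T$.

The mean of this solution is $\frac29(1+\cos\varphi)^2$. The instance is therefore $\epsilon$-separated outside a set of angles of measure $s=O(\epsilon)$, and $s\le\pi/2$ for $\epsilon\le1/8$. Outside that set $p(1-p)\le\delta$, while by continuity $p(1-p)=1/4$ somewhere. A real trigonometric polynomial of degree $d$ that is bounded by one outside a set of measure $s\le\pi/2$ is bounded by $e^{4ds}$ everywhere \citep[Theorem 5.1.2]{be}. Hence $1/4\le\delta e^{16Ts}$, and $T=\Omega(L/\epsilon)$.

(b) Start from a Bernoulli slippage instance at level $1/2$. Raising an inferior mean to $1/2+2\epsilon$ gives an $\epsilon$-separated instance with a different optimum. The Kullback--Leibler divergence per replication of that solution is $O(\epsilon^2)$. By Lemma~1 of \citet{kcg}, the expected number of its replications times this divergence is at least $\log(1/(2.4\delta))$. Sum over the $N-1$ inferior solutions.

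(c) With deterministic outputs in $\{0,1\}$, a PAC algorithm and one more query compute the OR of $N$ bits with error $\delta$. For $\delta\ge2^{-N}$, this needs $\Omega(\sqrt{N\log(1/\delta)})$ queries \citep{bcwz}. \qed

\section{Proof of Proposition~\ref{prop:slip}}
The lower bound follows from \eqref{eq:zalka}, because $\Delta/\epsilon\to1$.

For the upper bound, replace $Y$ by $1-Y$ if necessary. The common mean is then $\mu\ge1/2$, and the exceptional mean is $\mu'=\mu\pm\epsilon$. Let $q\sim\epsilon^{-1/3}$ be odd. Let $\varphi$ be the largest multiple of $\pi/q$ not exceeding $\arcsin\sqrt\mu$, and let $\sigma=\sin^2\varphi/\mu=1-O(1/q)$.

One query raises a flag with probability $\sigma y(x)$. Amplitude amplification with $q$ queries, applied for each $x$, makes the flag amplitude $\sin(q\arcsin\sqrt{\sigma y(x)})$. This is zero at the common mean. At the exceptional mean, $\varphi'=\arcsin\sqrt{\sigma\mu'}$ satisfies $\sigma\epsilon\le|\varphi'-\varphi|\le\frac\pi2\sqrt\epsilon$. The amplitude there has known modulus $a\ge(1-o(1))q\epsilon$.

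On the uniform superposition over $x$, this subroutine flags only $x^\star$, with amplitude $a/\sqrt N$. Let $r$ be the least odd integer with $ra/\sqrt N\ge\arcsin\sqrt P$. Damp the flag amplitude to $\sin(r^{-1}\arcsin\sqrt P)$ and amplify with $r$ calls. The PCS is at least $P$, and the number of queries is $rq\le(\arcsin\sqrt P+o(1))\sqrt N/\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:lfc}}
We use the notation of Appendix~\ref{app:ct}. Let $S_0=\arcsin\sqrt P\le\pi/2$. The hypotheses and \eqref{eq:zalka} give $S\to S_0$. Since $c$ is $1$-Lipschitz, they also give $c(S_0)\le\cos S_0+o(1)$.

\medskip\noindent\textbf{Step 1: the algorithm is a rotation.} Let $d_x=u_x-\cos s\,\psi_0-\sin s\,f_x$, with $x$ uniform. Expanding the square gives
\[
\|d_x\|^2\le2-2c\cos s+2\dot c\sin s.
\]
Integrate by parts and use $c\ge\cos s$:
\begin{equation}\label{eq:rigid}
\begin{aligned}
\int_0^{S_0}\|d_x\|^2ds&\le2S_0+2c(S_0)\sin S_0-4\int_0^{S_0}\cos^2s\,ds\\
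&=2\sin S_0\,\bigl(c(S_0)-\cos S_0\bigr)=o(1).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 2: several runners-up.} Fix an integer $m\ge0$. Let $B$ be a uniform $m$-subset of $\X$, and let $a$ be uniform outside $B$. Let $u_B$ solve \eqref{eq:ode} with $\Delta_x=\Delta$ on $B$ and $\Delta_x=0$ elsewhere. Let $u_{B,a}$ solve it when, in addition, $\Delta_a=\rho\Delta$. The latter instance is $\epsilon$-separated, with optimum $a$. By orthogonality, a vector $\phi$ that depends only on $B$ satisfies
\begin{equation}\label{eq:avg}
\|\sqrt NK_a\phi\|^2\le\frac N{N-m}\|\phi\|^2,\qquad\|M_a\phi\|^2\le\frac{\|\phi\|^2}{N-m}.
\end{equation}

For $m\ge1$, let $k(s)=\sin(\sqrt m\,s)/(\sqrt m\sin s)$, which is smooth on $[0,\pi/2]$. Put
\[
p_x=u_x-\cos s\,\psi_0=\sin s\,f_x+d_x,\qquad U=\cos(\sqrt m\,s)\,\psi_0+k\sum_{x\in B}p_x.
\]
We have $\dot p_x=\sqrt NK_xp_x+\cos s\,f_x+\sin s\,\psi_0$. Also $K_{x'}f_x=0$ for $x'\ne x$, and $(k\sin s)'=\cos(\sqrt m\,s)$. The terms in $\psi_0$ and $f_x$ therefore cancel, leaving
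\[
\dot U-\sqrt N\sum_{x\in B}K_xU=\dot k\sum_{x\in B}d_x-k\sum_{\substack{x,x'\in B\\x\ne x'}}\sqrt NK_{x'}d_x.
\]
By \eqref{eq:rigid} and \eqref{eq:avg}, the norm of the right side has integral $o(1)$ over $[0,S_0]$. The evolution is unitary and $U(0)=\psi_0$, so $\|u_B-U\|=o(1)$ uniformly on $[0,S_0]$. Using \eqref{eq: avg} once more, together with $K_af_x=0$ for $x\in B$, we obtain
\[
\int_0^{S_0}\bigl\|\sqrt NK_au_B-\cos(\sqrt m\,s)f_a\bigr\|\,ds=o(1).
\]
This is trivially true for $m=0$.

Define $\zeta_m(s)=\langle u_B,u_{B,a}\rangle$ and $\gamma_m(s)=\langle f_a,u_{B,a}\rangle$, so that $|\gamma_m|\le1$. Since $\dot\zeta_m=-\rho\langle\sqrt NK_au_B,u_{B,a}\rangle$ and $S\to S_0$,
\begin{equation}\label{eq:zeta}
1-\zeta_m(S)=\rho\int_0^{S_0}\cos(\sqrt m\,s)\gamma_m(s)\,ds+o(1).
\end{equation}
By \eqref{eq:avg}, the average PCS on these instances satisfies
\begin{equation}\label{eq:pcs}
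\|M_au_{B,a}(S)\|^2\le\|u_{B,a}(S)-u_B(S)\|^2+o(1)=2\bigl(1-\zeta_m(S)\bigr)+o(1).
\end{equation}
For $m\ge N$, set $\zeta_m=1$ and $\gamma_m=0$.

\medskip\noindent\textbf{Step 3: a random number of runners-up.} Fix $R\ge1$. Let $\omega$ have the Cauchy density $R/(\pi(R^2+\omega^2))$. Given $\omega$, let $m$ be Poisson with mean $\omega^2$. We claim that
\begin{equation}\label{eq:cauchy}
\int_0^{S_0}\bigl|\E[\cos(\omega s)\gamma_m(s)]\bigr|\,ds\le\sqrt{S_0/(2R)}+o(1).
\end{equation}

Fix $a$ and a real $\omega$, and let $N\ge\omega^2$. Put each $x\neq a$ into $B$ independently with probability $p=\omega^2/N$. To represent this, attach to each $x\ne a$ a qubit in state $\ket0$. Let $n_x$ be the projector of that qubit onto $(\omega/\sqrt N)\ket0+\sqrt{1-p}\ket1$. Evolve $\psi_0\otimes\ket{\mathbf 0}$ with the generator
\[
\sqrt N\sum_{x\ne a}K_x\otimes n_x+\rho\sqrt NK_a.
\]
The $n_x$ commute and $\bra0n_x\ket0=p$. So the component of the evolved state along $\ket{\mathbf 0}$ is $\E_Bu_{B,a}$.

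With $\sigma_x$ denoting the bit flip on qubit $x$, we have
\[
\sqrt Nn_x=\omega\sigma_x+\sqrt N(\ket1\bra1)_x+O(\omega^2/\sqrt N).
\]
The $K_x$ have orthogonal supports, so the errors do not add up over $x$. Thus the evolved state is within $O(\omega^2/\sqrt N)$ of the solution $W_\omega$ of
\[
\dot W_\omega=(\omega X+X_0)W_\omega,\qquad W_\omega(0)=\psi_0\otimes\ket{\mathbf 0},\qquad X=\sum_{x\ne a}K_x\otimes\sigma_x.
\]
Here $X_0$ is anti-Hermitian and does not depend on $\omega$. This equation defines $W_\omega$ as an entire function of $\omega\in\mathbb C$.

The operator $-iX$ is a Hermitian contraction that vanishes on the range of $\Pi_a$. Hence $D=I-iX$ satisfies $D\succeq\Pi_a$. The vector $V_\omega=e^{i\omega s}W_\omega$ obeys $\dot V_\omega=(i\omega D+X_0)V_\omega$, and so
\[
\frac d{ds}|V_\omega|^2=-2\operatorname{Im}(\omega)\,V_\omega^*DV_\omega.
\]
Therefore $V_\omega(s)$ is bounded and analytic in the upper half-plane. By the Poisson formula, its Cauchy average over real $\omega$ is $V_{iR}(s)$. The same identity at $\omega=iR$ gives
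\[
\int_0^{S_0}|\Pi_aV_{iR}|^2\,ds\le\frac1{2R}.
\]
Now let $a$ be uniform. Since $f_a=\Pi_af_a$ and $\|f_a\|\le1$, the Cauchy--Schwarz inequality yields
\[
\int_0^{S_0}\Bigl|\E_\omega\bigl[e^{i\omega s}\,\E_a(f_a\otimes\ket{\mathbf 0})^*W_\omega\bigr]\Bigr|\,ds\le\sqrt{S_0/(2R)}.
\]

For each fixed real $\omega$, the inner expectation is bounded by one. It differs by $o(1)$, uniformly in $s$, from $\E[f_a^*u_{B,a}]$, which is even in $\omega$. The law of $|B|$ tends in total variation to the Poisson law with mean $\omega^2$. Given $|B|=m$, the pair $(B,a)$ is distributed as in Step 2. Dominated convergence in $\omega$, followed by taking real parts, proves \eqref{eq:cauchy}.

\medskip\noindent\textbf{Step 4: from $\omega$ to $\sqrt m$.} Given $m\ge1$, the density of $z=|\omega|-\sqrt m$ on $z>-\sqrt m$ is proportional to
\[
\Bigl(1+\frac z{\sqrt m}\Bigr)^{2m}e^{-2\sqrt m\,z-z^2}\,\frac{R^2+m}{R^2+(\sqrt m+z)^2}.
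\]
The last ratio lies between $1$ and $(1+z/\sqrt m)^{-2}$. So the whole expression is at most $e^{2|z|-z^2}$, and it tends to $e^{-2z^2}$ as $m\to\infty$, uniformly in $R$. Consequently there is a bounded sequence $r_m\to0$, independent of $R$ and $s$, such that
\[
\bigl|\E[\cos(\omega s)\mid m]-e^{-s^2/8}\cos(\sqrt m\,s)\bigr|\le r_m.
\]
Combine this with \eqref{eq:zeta} and \eqref{eq:cauchy}, using bounded convergence in $m$:
\[
\limsup\E[1-\zeta_m(S)]\le3e^{S_0^2/8}\Bigl(\sqrt{S_0/(2R)}+S_0\,\E r_m\Bigr)=:\varepsilon_R.
\]
As $R\to\infty$, we have $m\to\infty$ in probability, and so $\varepsilon_R\to0$.

For fixed $R$, choose $m_0$ with $\mathbb P(m\le m_0)\ge1/2$. Since $1-\zeta_m\ge0$, for each algorithm in the sequence some $m\le m_0$ satisfies $1-\zeta_m(S)\le2\varepsilon_R+o(1)$. By \eqref{eq:pcs}, the worst-case PCS is at most $4\varepsilon_R+o(1)$. Letting $R\to\infty$ completes the proof. \qed

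\section{Proof of Corollary~\ref{cor:const}}
For fixed $P$, the term $L\log^2L$ in Theorem~\ref{thm:upper} is $o(\sqrt N)$. This gives $\overline\beta(P)\le C$. If $\underline\beta(P)\le\arcsin\sqrt P$, then some sequence of algorithms with the IZ guarantee satisfies the hypotheses of Theorem~\ref{thm:lfc}. Their worst-case PCS is at least $P$ and also tends to zero, a contradiction. \qed

\end{document}
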